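# The Minimax Error of PAC-Bayesian Counterfactual Risk Estimation When the Prior Generates the Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how far PAC-Bayesian bounds on the counterfactual risk of a contextual bandit can be tightened when the logging policy is induced by the prior. The task is to estimate simultaneously the risks of all posteriors within Kullback-Leibler divergence $\kappa\geqslant1$ of the prior, with failure probability $\delta\leqslant1/8$ and rewards in $[0,1]$. For every logging policy on finitely many actions, every atomless context distribution and every sample size $n$, we determine the minimax error up to universal constants, in the worst case over the priors that induce this policy. The lower bound applies to all estimators. It is matched by clipping propensities and importance weights at two separate levels.

Three consequences follow when $\kappa$, $\delta$ and the number of actions are fixed. If all propensities are at least $p_{\min}$, the worst-case error for large $n$ is of order $1/\sqrt{np_{\min}\ln(1/p_{\min})}$. Without a floor on the propensities, it is of order $1/\ln n$. For a given logging policy, the rate $1/\sqrt n$ is attainable exactly when the truncated mean of the inverse propensities grows at most logarithmically.

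**Keywords:** contextual bandits, PAC-Bayes, minimax lower bounds

## 1 Introduction

A policy learned from logged data is often assessed on the data that selected it, so its guarantee must hold for many policies at once. PAC-Bayesian analysis provides such guarantees for contextual bandits (Seldin et al., 2011; London and Sandler, 2018). J. Wang et al. (2019) consider the case where the prior itself induces the logging policy, and seek bounds that are less sensitive to the clipping factor $p_{\min}$. In this case the KL divergence limits both the complexity of a posterior and the mass it can move to rarely logged actions. One may therefore hope to reduce the role of $p_{\min}$, or to remove it.

Later bounds replace $1/p_{\min}$ by a coverage coefficient (Sakhi et al., 2023; Aouali et al., 2023; Gabbianelli et al., 2024; Sakhi et al., 2024). The lower bounds that we know of address other questions. They concern a single target policy (Y.-X. Wang et al., 2017; Ma et al., 2021; Mou et al., 2023), regret in a policy class up to logarithmic factors (Jin et al., 2022), or KL-regularized objectives (Ji et al., 2026). Bourigault and Bourigault (2026) show by example that good overlap of a data-selected mixture does not control the cost of selecting it. Chatterjee and Diaconis (2018) relate the KL divergence to the sample size of importance sampling for one target.

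We prove a lower bound for simultaneous evaluation over a KL ball of radius at least one. It holds for every logging policy with atomless contexts, under a suitable prior inducing that policy. We also give an estimator that matches it up to a universal constant under all such priors.

## 2 Contextual bandits

Let $\mathcal X$ be a context space and $\mathcal K=\{1,\dots,K\}$ a set of actions. An environment $\mathcal D$ generates a context $x$, with marginal law $\mathcal D_{\mathcal X}$, and rewards $\rho(x,k)\in[0,1]$. A policy $\pi$ plays $k$ with probability $\pi(x,k)$. Its expected reward is $G(\pi)=\mathbb E\sum_k\pi(x,k)\rho(x,k)$ and its counterfactual risk is $R(\pi)=1-G(\pi)$.

Hypotheses $h:\mathcal X\to\mathcal K$ are indexed by a standard Borel space $\mathcal H$, with $(h,x)\mapsto h(x)$ measurable. A distribution $\mathbb Q$ on $\mathcal H$ induces the policy $\pi_{\mathbb Q}(x,k)=\mathbb Q(h(x)=k)$.

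Throughout, $c$ and $C$ are positive universal constants, and $a\asymp b$ means $cb\leqslant a\leqslant Cb$.

## 3 Off-policy evaluation

The history $\mathcal F_n$ consists of $n$ independent triples $(x_i,k_i,y_i)$, where $k_i$ is drawn from a known logging policy $\pi_0(x_i,\cdot)$ and $y_i$ is its reward. We write $\mathbb E_x$ for expectation over a context. For functions of a logged triple, $\mathbb E$ is the expectation under $\pi_0$.

**Assumption 1** (The prior generates the logs)**.** The prior $\mathbb P$ satisfies $\pi_{\mathbb P}=\pi_0$.

Fix $\kappa\geqslant1$ and $\delta\in(0,1/8]$, and put
$$\mathcal B_\kappa=\{\mathbb Q:\mathrm{KL}(\mathbb Q\|\mathbb P)\leqslant\kappa\},\qquad L=\ln(1/\delta).$$
An action of zero propensity has probability zero under every $\mathbb Q\in\mathcal B_\kappa$, so we omit such actions from sums.

An estimator $\hat R$ is *$\varepsilon$-accurate* if, for every environment with context law $\mathcal D_{\mathcal X}$,
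$$\Pr\Big(\sup_{\mathbb Q\in\mathcal B_\kappa}\big|\hat R(\mathbb Q,\mathcal F_n)-R(\pi_{\mathbb Q})\big|>\varepsilon\Big)\leqslant\delta .$$
The estimator may depend on everything except the law of the rewards. The *minimax error* $\varepsilon^*=\varepsilon^*(\mathcal D_{\mathcal X},\pi_0,n,\kappa,\delta)$ is the infimum of the $\varepsilon$ for which every $(\mathcal H,\mathbb P)$ satisfying Assumption 1 admits an $\varepsilon$-accurate estimator. We take the worst case over priors because PAC-Bayesian theorems are stated for arbitrary priors.

**Clipped importance sampling.** The estimator studied by J. Wang et al. (2019) is
$$\hat R_{\rm CIS}(\pi)=1-\frac1n\sum_{i=1}^n\frac{y_i\,\pi(x_i,k_i)}{\max\{\pi_0(x_i,k_i),p_{\min}\}}.$$
Its mean $R_{\rm CIS}(\pi)$ is at least $R(\pi)$, with equality if all propensities are at least $p_{\min}$. We also use a doubly clipped variant, which is centered at the logging policy and adds the weight truncation of Ionides (2008):
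$$\hat R_{\gamma,M}(\pi)=1-\frac1n\sum_{i=1}^ny_i\Big(1+\min\Big\{M,\frac{\pi(x_i,k_i)-\pi_0(x_i,k_i)}{\max\{\pi_0(x_i,k_i),\gamma\}}\Big\}\Big).\tag{1}$$

## 4 Limits of PAC-Bayesian Counterfactual Risk Bounds

The Bernstein bound of J. Wang et al. (2019, Eq. 7) has order $\sqrt{(\kappa+L)/(np_{\min})}$ on $\mathcal B_\kappa$. The following result is representative of the later coverage bounds, and Sakhi et al. (2024) refine it by logarithmic smoothing. All three give $\kappa$ and $L$ the same coefficient.

**Theorem 4.1** (Implicit exploration (Gabbianelli et al., 2024))**.** *Fix $\gamma>0$, and let $\hat R_{\rm IX}$ be $\hat R_{\rm CIS}$ with denominator $\pi_0+\gamma$. With probability at least $1-\delta$, for all $\mathbb Q$,*
$$|R(\pi_{\mathbb Q})-\hat R_{\rm IX}(\pi_{\mathbb Q})|\leqslant2\gamma\,\mathbb E_x\sum_k\frac{\pi_{\mathbb Q}(x,k)}{\pi_0(x,k)+\gamma}+\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(2/\delta)}{2\gamma n}.$$

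**Note 1.** Equations 6 and 8 of J. Wang et al. (2019) contain no factor $1/p_{\min}$, although the inequalities in their appendix do. These two equations cannot hold with constants independent of $p_{\min}$.

Take one context and two actions, with propensities $p=p_{\min}\leqslant1/e$ and $1-p$ and rewards $1$ and $0$. Let $\mathbb Q$ mix $\mathbb P$ with the first action, giving the latter weight $1/\ln(1/p)$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\leqslant1$, and the side condition of their Eq. 6 holds for large $n$. However, $\sqrt n(R-\hat R_{\rm CIS})$ tends to a centered normal law with variance at least $(1-p)/(p\ln^2(1/p))$, which is unbounded as $p\to0$.

### 4.1 Proposed result

The answer depends on the logging policy through its *propensity quantiles*
$$p_s(x)=\min\Big\{z:\ \sum_k\pi_0(x,k)\,\mathbb I\{\pi_0(x,k)\leqslant z\}\geqslant e^{-s}\Big\}.$$
Thus $p_s(x)$ is the propensity of some action, and $p_s(x)\geqslant e^{-s}/K$.

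For a function $v\geqslant0$ of the context, let $\Gamma(v)$ be the unique $r\in(0,1]$ such that
$$\mathbb E_x\min\{1,v(x)/r\}=r,$$
with $\Gamma(v)=0$ if $v=0$ almost surely. This is a truncated version of $\sqrt{\mathbb E_xv}$. It is nondecreasing in $v$, never exceeds $\sqrt{\mathbb E_xv}$, and equals $\min\{1,\sqrt v\}$ for constant $v$. Define
$$\Phi=\sup_{s\geqslant\kappa}\ \frac\kappa s\,\max\left\{\Gamma\Big(\frac{s\,\mathbb I\{p_s\leqslant1/2\}}{n\,p_s}\Big),\ \Gamma\Big(\frac{L}{n\max\{p_s,e^{-s}\}}\Big)\right\}.\tag{2}$$
We call the two entries of the maximum the *complexity term* and the *confidence term*.

**Theorem 4.2** (Minimax error for every logging policy)**.** *Let $n\geqslant1$, $\kappa\geqslant1$ and $\delta\in(0,1/8]$, and let $\pi_0$ be any policy on finitely many actions.*

- *(Lower bound) If $\mathcal D_{\mathcal X}$ is atomless, then $\varepsilon^*\geqslant c\,\Phi$.*
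- *(Upper bound) For any $\mathcal D_{\mathcal X}$, we have $\varepsilon^*\leqslant C\Phi$. More precisely, if $\Phi\leqslant\varepsilon<1$, the estimator (1) with $\gamma=\kappa/(n\varepsilon)$ and $M=n\varepsilon/L$ is $C\varepsilon$-accurate under every prior satisfying Assumption 1.*

The remaining statements use the same ranges of $n$, $\kappa$ and $\delta$.

**Corollary 4.3** (Optimal dependence on $p_{\min}$)**.** *Let $K\geqslant2$ and $0\leqslant p_{\min}\leqslant1/K$. Set*
$$s_1=\max\Big\{\kappa,\ln\frac1{K\max\{p_{\min},1/n\}}\Big\},\qquad s_2=\max\Big\{\kappa,\ln\frac1{\max\{p_{\min},L/n\}}\Big\}.$$
*Over all context laws and all logging policies with $K$ actions and propensities at least $p_{\min}$,*
$$\sup\varepsilon^*\asymp\frac\kappa{s_1}\min\Big\{1,\sqrt{\frac{s_1}{np_{\min}}}\Big\}+\frac\kappa{s_2}\min\Big\{1,\sqrt{\frac L{np_{\min}}}\Big\}.\tag{3}$$
*Both minima are read as $1$ when $p_{\min}=0$.*

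**Corollary 4.4** (When the rate is $1/\sqrt n$)**.** *Fix $\pi_0$, $\kappa$, $\delta$ and an atomless $\mathcal D_{\mathcal X}$. Then $\varepsilon^*=O(1/\sqrt n)$ if and only if*
$$I(z):=\mathbb E_x\sum_k\frac{\mathbb I\{\pi_0(x,k)\geqslant z\}}{\pi_0(x,k)}=O\Big(\ln\frac1z\Big)\qquad\text{as }z\to0.$$

**Theorem 4.5** (Clipped importance sampling)**.** *Let $p_{\min}\in(0,1)$ be any clipping factor, and set $\ell_1=\max\{\kappa,\ln\frac1{Kp_{\min}}\}$ and $\ell_2=\max\{\kappa,\ln\frac1{p_{\min}}\}$. Under Assumption 1, with probability at least $1-\delta$, all $\mathbb Q\in\mathcal B_\kappa$ satisfy*
$$|R_{\rm CIS}(\pi_{\mathbb Q})-\hat R_{\rm CIS}(\pi_{\mathbb Q})|\leqslant C\left[\frac\kappa{\sqrt{\ell_1np_{\min}}}+\frac\kappa{np_{\min}}+\frac\kappa{\ell_2}\Big(\sqrt{\frac L{np_{\min}}}+\frac L{np_{\min}}\Big)\right].$$
*The right side therefore also bounds $R-\hat R_{\rm CIS}$. If all propensities are at least $p_{\min}$ and $np_{\min}\geqslant\ell_1+L$, then $\hat R_{\rm CIS}$ attains the rate (3).*

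**Note 2.** The lower bound also limits one-sided guarantees. Suppose that, in every environment, $U(\mathbb Q,\mathcal F_n)\geqslant R(\pi_{\mathbb Q})$ for all $\mathbb Q$ with probability at least $1-\delta/2$. Treat $U$ as an estimator. For some prior inducing $\pi_0$ and some environment, with probability greater than $\delta/2$, it exceeds the risk of some $\mathbb Q\in\mathcal B_\kappa$ by at least $c\Phi$.

### 4.2 Outline of proof

Full proofs are in Appendices B and C.

Conditioning the prior on an event of probability $e^{-s}$ costs $s$ in divergence. A budget $\kappa$ buys this conditional law with mixture weight $\kappa/s$, which explains the prefactor in (2). The event can be chosen to select actions of propensity at most $p_s(x)$ in all contexts at once. A two-point argument then gives the confidence term.

For the complexity term, we spend a further $O(s)$ nats inside the event. Contexts are divided into about $s$ cells, and rare actions into groups with independent reward signs. Each cell has one uniform variable that selects a group at every propensity scale simultaneously. For $\ln2$ nats per cell, a posterior can choose the values of this variable at which the selected group is played. The cost is thus independent of the number of scales, and no logarithm is lost.

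For the upper bound, we show that every posterior in $\mathcal B_\kappa$ is a combination of such weighted conditional laws, with total weight at most $5$. This controls the bias of both clippings. Change of measure bounds the expected uniform deviation, and Talagrand's inequality supplies the confidence term.

### 4.3 Discussion

Suppose first that all propensities are at least $p_{\min}$ and that $np_{\min}\geqslant\ell_1+L$. Compared with the rate $\sqrt{(\kappa+L)/(np_{\min})}$, the possible worst-case gains are the following, up to constants:

- the KL term can be divided by $\sqrt{\ell_1/\kappa}$;
- the confidence term can be divided by $\ell_2/\kappa$;
- no estimator improves on the resulting sum, so there is no gain once $\kappa\geqslant\ln(1/p_{\min})$.

Our results also assess the coverage bounds. Suppose that no propensity exceeds $1/2$ and that $L\leqslant\kappa$. By Lemma B.3, Theorem 4.1 with $\gamma=\kappa/(n\Phi)$ has error $O(\Phi)$. It is therefore minimax optimal for every such logging policy with atomless contexts.

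At higher confidence, the bound of Theorem 4.1 is not optimal. With uniform logging, $K\geqslant3$, $\kappa=1$ and $n\geqslant KL$, it has order at least $\sqrt{KL/n}$, whereas the minimax error has order
$$\sqrt{\frac Kn}\Big(1+\frac{\sqrt L}{\ln K}\Big).$$

Bounds free of $p_{\min}$ do exist under Assumption 1. By (3), their optimal worst-case order is $\kappa/\max\{\kappa,\ln(n/(K+L))\}$. Particular logging policies do much better. If $x$ is uniform on $[0,1]$ and $\pi_0(x,\cdot)=(x,1-x)$, then $I(z)=2\ln(1/z)$. Every ball $\mathcal B_\kappa$ can then be evaluated at rate $1/\sqrt n$, even though $\mathbb E_x[1/\pi_0(x,1)]=\infty$.

## 5 Conclusion

For atomless contexts and $\kappa\geqslant1$, the propensity quantiles determine, up to constants, how accurately a KL ball can be evaluated under the hardest prior that generates the logs. Our hard priors depend on the parameters of the problem, including $n$, and a particular prior may be easier. The tuning of (1) requires an upper bound on $\Phi$, such as a constant multiple of (3). Radii $\kappa<1$, context laws with atoms and data-driven tuning are not treated here.

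## A Appendix

In the first two statements, $z_1,\dots,z_n$ are i.i.d. and the $\sigma_i$ are independent uniform signs. The function $f$ ranges over a countable class with $|f|\leqslant b$ and $\mathbb Ef^2\leqslant v$, and $Z=\sup_f|\frac1n\sum_if(z_i)-\mathbb Ef|$. Our suprema over $\mathcal B_\kappa$ reduce to countable ones, because $L^1(\mathbb P)$ is separable and the estimators are continuous in total variation.

**Theorem A.1** (Symmetrization and contraction (Ledoux and Talagrand, 1991))**.** *We have $\mathbb EZ\leqslant2\,\mathbb E\sup_f|\frac1n\sum_i\sigma_if(z_i)|$. If the functions $\varphi_i$ are $1$-Lipschitz and vanish at $0$, then for every bounded $S\subset\mathbb R^n$,*
$$\mathbb E\sup_{a\in S}\Big|\sum_i\sigma_i\varphi_i(a_i)\Big|\leqslant2\,\mathbb E\sup_{a\in S}\Big|\sum_i\sigma_ia_i\Big|.$$

**Theorem A.2** (Talagrand's inequality, simplified from Bousquet (2002))**.** *For $a>0$, with probability at least $1-e^{-a}$,*
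$$Z\leqslant2\,\mathbb EZ+\sqrt{2va/n}+3ba/n.$$

**Theorem A.3** (Bretagnolle-Huber inequality (Tsybakov, 2009))**.** *The two error probabilities of any test between laws $\mu_0$ and $\mu_1$ sum to at least $\frac12e^{-\mathrm{KL}(\mu_1\|\mu_0)}$.*

We also use three standard facts:

- change of measure: $\mathbb E_{\mathbb Q}f\leqslant\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^f$;
- the Bernoulli bound $\mathrm{kl}(\frac12+a\,\|\,\frac12)\leqslant4a^2$;
- the Paley-Zygmund inequality: $\Pr(Y>a\mathbb EY)\geqslant(1-a)^2(\mathbb EY)^2/\mathbb EY^2$ for $Y\geqslant0$ and $a\in(0,1)$.

## B Detailed proof of Theorem 4.2

### B.1 Lower bound

Every policy is induced by a distribution on deterministic hypotheses: draw one uniform seed and apply the inverse distribution function in each context.

Suppose that $\mathbb P_1$ induces a policy $\pi_1\leqslant\pi_0/a$, where $a\in(0,1)$. Then $(\pi_0-a\pi_1)/(1-a)$ is a policy, induced by some $\mathbb P_2$ on a disjoint index set. The prior $\mathbb P=a\mathbb P_1+(1-a)\mathbb P_2$ satisfies Assumption 1, and
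$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}(\mathbb Q\|\mathbb P_1)+\ln(1/a)\qquad\text{for }\mathbb Q\ll\mathbb P_1.\tag{4}$$

Fix $s\geqslant\kappa$ and let $t=e^{-s}$. It suffices to bound $\varepsilon^*$ below by a constant multiple of each term of (2) at this $s$.

**The confidence term.** Put
$$\bar p=\max\{p_s,t\},\qquad r=\Gamma\Big(\frac L{n\bar p}\Big),\qquad\theta=\min\Big\{1,\frac L{nr\bar p}\Big\}.$$
Then $\mathbb E_x\theta=r$ and $n\mathbb E_x[\bar p\theta^2]\leqslant L$.

Build a set $S(x)$ by adding actions in increasing order of propensity until its logging mass reaches $t$. This mass lies in $[t,2\bar p(x)]$. Let $\pi_1$ be $\pi_0$ conditioned on $S(x)$, and apply (4) with $a=t$. By convexity of the divergence,
$$\mathbb Q=(1-\kappa/s)\mathbb P+(\kappa/s)\mathbb P_1\in\mathcal B_\kappa.$$

Compare Bernoulli rewards of mean $\frac12$ with Bernoulli rewards of mean $\frac12+\frac16\theta(x)\mathbb I\{k\in S(x)\}$. The two risks of $\pi_{\mathbb Q}$ differ by at least $\kappa r/(6s)$. The divergence of the second law of $\mathcal F_n$ from the first is at most $\frac{4n}{36}\mathbb E_x[2\bar p\theta^2]\leqslant2L/9$.

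An $\varepsilon$-accurate estimator with $\varepsilon<\kappa r/(12s)$ would give a test with total error at most $2\delta$. Since $2\delta<\frac12\delta^{2/9}$ for $\delta\leqslant1/8$, this contradicts Theorem A.3. Hence $\varepsilon^*\geqslant\kappa r/(12s)$.

**The complexity term.** Now let $r=\Gamma(s\,\mathbb I\{p_s\leqslant1/2\}/(np_s))$, which we may assume positive. Put
$$\mathcal X_0=\{p_s\leqslant1/2\},\qquad\gamma=\frac s{nr},\qquad\theta=\min\{1,\gamma/p_s\}\,\mathbb I_{\mathcal X_0}.$$
By the definition of $\Gamma$, we have $\mathbb E_x\theta=r$.

*Step 1: groups of actions.* Let $\gamma'=\min\{\gamma,t/4\}$. For $x\in\mathcal X_0$, let $a(x)=\max\{p_s(x),\gamma'\}$, so that $a\theta\leqslant\gamma$. We define a level $j(x)$ and disjoint groups $S_1(x),\dots,S_{2^{j(x)}}(x)$ such that
$$a(x)\leqslant\pi_0(x,S_i(x))\leqslant\min\{2a(x),1/2\},\qquad2^{j(x)}a(x)>t/4.\tag{5}$$

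- If $a(x)>t/4$, then $a(x)=p_s(x)$. Take $j(x)=0$, and let $S_1(x)$ be one action of this propensity.
- Otherwise take $j(x)=\lfloor\log_2(t/(2a(x)))\rfloor$. The actions of propensity at most $a(x)$ have total mass at least $t\geqslant2^{j(x)}\cdot2a(x)$. Fill the groups with these actions in index order, closing a group when its mass reaches $a(x)$. Each group has mass below $2a(x)\leqslant t/2$, so all groups can be filled.

All levels are at most $J=\lfloor\log_2(t/(2\gamma'))\rfloor$. If $j(x)=j\leqslant J-2$, then $J\geqslant2$, which forces $\gamma'=\gamma\leqslant t2^{-J-1}$. In that case $a(x)>t2^{-j-2}>\gamma$, so $a(x)=p_s(x)$ and $\theta(x)\leqslant2^{j+1-J}$. At every level, therefore,
$$\theta(x)\leqslant\vartheta_{j(x)},\qquad\text{where }\vartheta_j=\min\{1,2^{j+1-J}\}\text{ and }\sum_{j=0}^J\vartheta_j^2\leqslant3.$$

*Step 2: cells of contexts.* Let $m=\lceil s\rceil$. The measure $\theta\,d\mathcal D_{\mathcal X}$ is atomless, so $\mathcal X_0$ splits into cells $\mathcal X_1,\dots,\mathcal X_m$ to which it gives mass $r/m$ each. Let $\mathcal X_{l,j}$ be the part of cell $l$ at level $j$, and put
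$$\mu_{l,j}=\int_{\mathcal X_{l,j}}\theta\,d\mathcal D_{\mathcal X},\qquad d_{l,j}=\sqrt{n\gamma\mu_{l,j}+\vartheta_j^2}.$$
Since $n\gamma r/m=s/m\leqslant1$,
$$\sum_j\mu_{l,j}=r/m,\qquad\sum_jd_{l,j}^2\leqslant4.\tag{6}$$
On $\mathcal X_{l,j}$, define the amplitude $g(x)=\theta(x)/d_{l,j}\leqslant1$.

*Step 3: rewards.* To each block $b=(l,j,i)$, with $1\leqslant l\leqslant m$, $0\leqslant j\leqslant J$ and $1\leqslant i\leqslant2^j$, attach an independent uniform sign $\sigma_b$. Rewards are Bernoulli with mean $\frac12+f_\sigma(x,k)$, where
$$f_\sigma(x,k)=\sigma_{l,j,i}\,g(x)/20\qquad\text{for }x\in\mathcal X_{l,j},\ k\in S_i(x),$$
and $f_\sigma=0$ elsewhere. Write $G_\sigma$ for the expected reward in this environment.

The mutual information between $\sigma_b$ and $\mathcal F_n$ can only increase when we condition on the other signs, since they are independent of $\sigma_b$. Comparing with the environment in which block $b$ has mean $\frac12$ bounds it by
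$$\frac{4n}{400}\int_{\mathcal X_{l,j}}2a\,g^2\,d\mathcal D_{\mathcal X}\leqslant\frac{n\gamma\mu_{l,j}}{50\,d_{l,j}^2}\leqslant\frac1{50}.$$
Pinsker's inequality then gives $\mathbb E\big[\mathbb E[\sigma_b\mid\mathcal F_n]^2\big]\leqslant1/25$.

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\mathcal F_n$, and let $\xi=(\sigma-\sigma')/2$. Each observation involves at most one sign, so the likelihood factorizes over blocks. Given $\mathcal F_n$, the variables $\xi_b\in\{-1,0,1\}$ are therefore independent and symmetric, with
$$\mathbb E[\xi_b^2\mid\mathcal F_n]=\tfrac12\big(1-\mathbb E[\sigma_b\mid\mathcal F_n]^2\big)\leqslant\tfrac12.$$
For any fixed vector $u$, it follows that
$$0.48\|u\|_2^2\leqslant\mathbb E\langle\xi,u\rangle^2\leqslant\tfrac12\|u\|_2^2,\qquad\mathbb E\langle\xi,u\rangle^4\leqslant\tfrac34\|u\|_2^4.\tag{7}$$
Hölder's inequality, in the form $\mathbb E|Y|\geqslant(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$, yields
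$$\mathbb E|\langle\xi,u\rangle|\geqslant0.384\,\|u\|_2.\tag{8}$$

*Step 4: prior and posteriors.* Under $\mathbb P_1$, a hypothesis consists of uniform variables $V_1,\dots,V_m$ on $(0,1]$, fair bits $B_1,\dots,B_m$ and a uniform seed, all independent. If $x\in\mathcal X_{l,j}$ and $B_l=1$, the seed selects an action from $\pi_0(x,\cdot)$ conditioned on $S_{\lceil2^jV_l\rceil}(x)$. In all other cases it selects an action from $\pi_0(x,\cdot)$.

By (5), the induced policy is at most $4\pi_0/t$. Let $\mathbb P$ be the prior in (4) that gives $\mathbb P_1$ weight $t/4$.

Let $\beta=(\beta_1,\dots,\beta_m)$ be functions from $(0,1]$ to $\{0,1\}$ that are constant on dyadic intervals of length $2^{-J}$. There are finitely many such $\beta$. Let $\tilde{\mathbb Q}_\beta$ be $\mathbb P_1$ conditioned on the event that $B_l=\beta_l(V_l)$ for all $l$. This event has probability $2^{-m}$ and leaves the $V_l$ uniform. By (4),
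$$\mathrm{KL}(\tilde{\mathbb Q}_\beta\|\mathbb P)=m\ln2+s+\ln4\leqslant4s.$$
With $\alpha=\kappa/(4s)$, the posterior $\mathbb Q_\beta=(1-\alpha)\mathbb P+\alpha\tilde{\mathbb Q}_\beta$ belongs to $\mathcal B_\kappa$. Moreover,
$$G_\sigma(\pi_{\mathbb Q_\beta})-G_\sigma(\pi_{\mathbb Q_{1-\beta}})=\alpha\sum_l\int_0^1(2\beta_l(v)-1)\,\langle\sigma,u_l(v)\rangle\,dv,\tag{9}$$
where the vector $u_l(v)$ is defined by
$$\langle\sigma,u_l(v)\rangle=\sum_j\int_{\mathcal X_{l,j}}\frac{g(x)}{20}\Big(\sigma_{l,j,\lceil2^jv\rceil}-\sum_i\pi_0(x,S_i(x))\,\sigma_{l,j,i}\Big)d\mathcal D_{\mathcal X}(x).$$

Each group has logging mass at most $1/2$. Hence, for every $j$, the coordinate $(l,j,\lceil2^jv\rceil)$ of $u_l(v)$ is at least $\mu_{l,j}/(40d_{l,j})$. By Cauchy-Schwarz and (6),
$$\|u_l(v)\|_2\geqslant\frac1{40}\Big(\sum_j\frac{\mu_{l,j}^2}{d_{l,j}^2}\Big)^{1/2}\geqslant\frac{\sum_j\mu_{l,j}}{40\,(\sum_jd_{l,j}^2)^{1/2}}\geqslant\frac r{80m}.$$

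*Step 5: conclusion.* Set
$$N=\sum_l\int_0^1\|u_l(v)\|_2\,dv\geqslant\frac r{80},\qquad Y=\sum_l\int_0^1|\langle\xi,u_l(v)\rangle|\,dv.$$
By (8), $\mathbb EY\geqslant0.384N$. By (7) and Minkowski's inequality, $\mathbb EY^2\leqslant N^2/2$. The Paley-Zygmund inequality with $a=1/20$ gives
$$\Pr(Y>0.0192N)\geqslant2\,(0.95)^2(0.384)^2>1/4.\tag{10}$$

Suppose that an $\varepsilon$-accurate estimator exists for $\mathbb P$. If it is randomized, include its seed in $\mathcal F_n$. The pairs $(\sigma,\mathcal F_n)$ and $(\sigma',\mathcal F_n)$ have the same law. With probability at least $1-2\delta\geqslant3/4$, the estimator is thus accurate for both $\sigma$ and $\sigma'$, and then
$$|G_\sigma(\pi_{\mathbb Q_\beta})-G_{\sigma'}(\pi_{\mathbb Q_\beta})|\leqslant2\varepsilon\qquad\text{for all }\beta.$$
On this event, choose $\beta_l(v)=\mathbb I\{\langle\xi,u_l(v)\rangle>0\}$. Subtracting (9) for $\sigma'$ from (9) for $\sigma$ gives $2\alpha Y\leqslant4\varepsilon$. This event intersects the one in (10), so
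$$\varepsilon\geqslant\frac\alpha2\cdot0.0192\cdot\frac r{80}=3\cdot10^{-5}\,\frac{\kappa r}s.$$
Taking the supremum over $s$ in both parts proves the lower bound. $\square$

### B.2 Upper bound

The entropy integral in the next proof is known in channel simulation (Goc and Flamich, 2024). We include the short estimate that we need.

**Lemma B.1.** *Every $\mathbb Q\in\mathcal B_\kappa$ can be written as*
$$\mathbb Q=\int\frac\kappa{s_z}\,\mathbb P(\cdot\mid A_z)\,\omega(dz),$$
*where $s_z\geqslant\kappa$, $\mathbb P(A_z)\geqslant e^{-s_z}$, and $\omega$ has total mass $\bar\omega\in[1,5]$.*

*Proof.* Let $q=d\mathbb Q/d\mathbb P$, $A_z=\{q>z\}$ and $a_z=\mathbb P(A_z)$. On $\{z>0:a_z>0\}$, put $s_z=\max\{\kappa,\ln(1/a_z)\}$ and $\omega(dz)=a_z(s_z/\kappa)\,dz$. The representation is the layer-cake formula. Since $\int a_z\,dz=1$, we have $\bar\omega\geqslant1$.

The inequality $a\ln(b/a)\leqslant b/e$ with $b=(1+z)^{-2}$ gives
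$$\int a_z\ln\frac1{a_z}\,dz\leqslant2\int a_z\ln(1+z)\,dz+\frac1e\leqslant2\,\mathbb E_{\mathbb Q}\ln(1+q)+\frac1e.$$
By Jensen's inequality, $\mathbb E_{\mathbb Q}\ln(1+q)\leqslant\kappa+\mathbb E_{\mathbb Q}\ln(1+1/q)\leqslant\kappa+\ln2$. Thus $\bar\omega\leqslant3+(2\ln2+1/e)/\kappa\leqslant5$. $\square$

For $s\geqslant\kappa$ and $\mathbb P(A)\geqslant e^{-s}$, we call $\pi_{A,s}(x,k)=\frac\kappa s\mathbb P(h(x)=k\mid A)$ a *layer*. Assumption 1 gives
$$\sum_k\pi_{A,s}(x,k)=\frac\kappa s,\qquad\pi_{A,s}\leqslant\frac\kappa s\min\{1,e^s\pi_0\}.\tag{11}$$

**Lemma B.2.** *Let $|u_h(x,k,y)|\leqslant1/\lambda$ and $u_{\mathbb Q}=\mathbb E_{h\sim\mathbb Q}u_h$. If $\mathbb E_{h\sim\mathbb Q}\mathbb Eu_h^2\leqslant V$ for all $\mathbb Q\in\mathcal B_\kappa$, then, for independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_{\mathbb Q\in\mathcal B_\kappa}\Big|\frac1n\sum_i\sigma_iu_{\mathbb Q}(x_i,k_i,y_i)\Big|\leqslant\lambda V+\frac{2\kappa}{\lambda n}.$$

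*Proof.* Let $F(h)=\lambda|\sum_i\sigma_iu_h(x_i,k_i,y_i)|-n\lambda^2\mathbb Eu_h^2$. Since $\cosh a\leqslant1+a^2$ for $|a|\leqslant1$, we have $\mathbb Ee^{F(h)}\leqslant2$. By change of measure, $\lambda n$ times the supremum is at most $n\lambda^2V+\kappa+\ln\mathbb E_{\mathbb P}e^F$. The last term has expectation at most $\ln2\leqslant\kappa$. $\square$

**Lemma B.3.** *Let $\varepsilon\geqslant\Phi$, $\gamma=\kappa/(n\varepsilon)$ and $M=n\varepsilon/L$. Put $\varphi(z)=\min\{1,\gamma/z\}$, $H(w)=w^2/(w+M)$ and $w_{\mathbb Q}=\pi_{\mathbb Q}/\pi_0$. Then every $\mathbb Q\in\mathcal B_\kappa$ satisfies*
$$\mathbb E_x\sum_{k:\,\pi_0(x,k)\leqslant1/2}\pi_{\mathbb Q}\,\varphi(\pi_0)\leqslant10\varepsilon,\qquad\mathbb EH(w_{\mathbb Q})\leqslant125\varepsilon.$$

*Proof.* If $r>0$ and $r\geqslant\Gamma(v)$, then $\mathbb E_x\min\{1,v/r\}\leqslant r$. Apply this with $r=\varepsilon s/\kappa$ to both terms of (2). For all $s\geqslant\kappa$,
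$$\mathbb E_x\big[\varphi(p_s)\mathbb I\{p_s\leqslant\tfrac12\}\big]\leqslant\frac{\varepsilon s}\kappa,\qquad\mathbb E_x\min\Big\{1,\frac\kappa{sM\max\{p_s,e^{-s}\}}\Big\}\leqslant\frac{\varepsilon s}\kappa.\tag{12}$$

Consider a layer $\pi_{A,s}$. Let $T$ be a standard exponential variable, and let $F_x(z)=\mathbb P(\pi_0(x,h(x))\leqslant z)$. By Assumption 1 and the definition of the quantiles,
$$\mathbb P\big(\pi_0(x,h(x))\leqslant z\mid A\big)\leqslant\min\{1,e^sF_x(z)\}=\Pr\big(p_{s+T}(x)\leqslant z\big).$$
Hence, for every nonincreasing $\psi\geqslant0$,
$$\sum_k\pi_{A,s}\,\psi(\pi_0)\leqslant\frac\kappa s\,\mathbb E_T\,\psi(p_{s+T}(x)).\tag{13}$$

Take $\psi(z)=\varphi(z)\mathbb I\{z\leqslant1/2\}$ and use (12) at $s+T$. The first quantity in the lemma, evaluated at the layer, is at most $\varepsilon\,\mathbb E(1+T/s)\leqslant2\varepsilon$. Lemma B.1 then gives the first claim.

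For the second claim, (11) shows that $w_{A,s}=\pi_{A,s}/\pi_0\leqslant\kappa/(s\max\{\pi_0,e^{-s}\})$. We also have $H(w)\leqslant w\min\{1,w/M\}$. By (13), and then (12) at $s+T$,
$$\mathbb EH(w_{A,s})\leqslant\frac\kappa s\,\mathbb E_T\mathbb E_x\min\Big\{1,\frac\kappa{sM\max\{p_{s+T},e^{-s}\}}\Big\}\leqslant\frac\kappa s\,\mathbb E_T\Big[\frac{s+T}s\cdot\frac{\varepsilon(s+T)}\kappa\Big]\leqslant5\varepsilon.$$
The function $H$ is convex and satisfies $H(\bar\omega w)\leqslant\bar\omega^2H(w)$. Jensen's inequality in Lemma B.1 gives $\mathbb EH(w_{\mathbb Q})\leqslant25\cdot5\varepsilon$. $\square$

*Proof of the upper bound.* We always have $\Phi\leqslant1$, and a constant estimator suffices if $\Phi=1$. So let $\Phi\leqslant\varepsilon<1$. Taking $s=\kappa$ in (2) shows that $\sqrt{L/n}\leqslant\varepsilon$, and hence $M\geqslant1$. Define
$$u_h=\frac{\mathbb I\{h(x)=k\}-\pi_0}{\max\{\pi_0,\gamma\}},\qquad f_{\mathbb Q}=y\min\{M,u_{\mathbb Q}\},\qquad D(h)=\mathbb E_x\sum_k\big|\mathbb I\{h(x)=k\}-\pi_0\big|\,\varphi(\pi_0).$$
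The estimator (1) is one minus the empirical mean of $y+f_{\mathbb Q}$.

Each context has at most one action of propensity above $1/2$. Its term in $D(h)$ is at most the sum of the other terms, because the differences sum to zero and $\varphi$ is nonincreasing. Applying Lemma B.3 to $\mathbb Q$ and to $\mathbb P$ gives
$$\mathbb E_{h\sim\mathbb Q}D(h)\leqslant2\,\mathbb E_x\sum_{k:\,\pi_0(x,k)\leqslant1/2}(\pi_{\mathbb Q}+\pi_0)\,\varphi(\pi_0)\leqslant40\varepsilon.\tag{14}$$

*Bias.* Propensity clipping only affects actions with $\pi_0<\gamma$, where $\varphi(\pi_0)=1$. By (14), $|\mathbb E[y+yu_{\mathbb Q}]-G(\pi_{\mathbb Q})|\leqslant40\varepsilon$. Since $u_{\mathbb Q}\leqslant w_{\mathbb Q}$, truncation at $M$ changes the mean by at most
$$\mathbb E(w_{\mathbb Q}-M)_+\leqslant\mathbb EH(w_{\mathbb Q})\leqslant125\varepsilon.$$

*Expected deviation.* We have $|u_h|\leqslant1/\gamma$ and $\mathbb Eu_h^2\leqslant D(h)/\gamma$. Lemma B.2 with $\lambda=\gamma$ and $V=40\varepsilon/\gamma$ bounds the Rademacher average of the $u_{\mathbb Q}$ by $42\varepsilon$. The maps $a\mapsto y_i\min\{M,a\}$ are $1$-Lipschitz and vanish at $0$. By Theorem A.1, the uniform deviation $Z$ of the class $\{f_{\mathbb Q}\}$ satisfies $\mathbb EZ\leqslant168\varepsilon$.

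*Concentration.* Since $-1\leqslant u_{\mathbb Q}\leqslant w_{\mathbb Q}$, we have $|f_{\mathbb Q}|\leqslant M$ and
$$\mathbb Ef_{\mathbb Q}^2\leqslant1+\mathbb E\min\{M,w_{\mathbb Q}\}^2\leqslant1+2M\,\mathbb EH(w_{\mathbb Q})\leqslant1+250M\varepsilon.$$
Apply Theorem A.2 with $a=\ln(2/\delta)\leqslant4L/3$. Because $ML/n=\varepsilon$ and $L/n\leqslant\varepsilon^2$, we obtain $Z\leqslant366\varepsilon$ with probability at least $1-\delta/2$.

By Hoeffding's inequality, the empirical mean of $y$ is within $\varepsilon$ of its expectation with probability at least $1-\delta/2$. On both events, the total error is at most $532\varepsilon$. $\square$

## C Proofs of the remaining results

We abbreviate $p=p_{\min}$. For $1\leqslant s\leqslant s'$, we use the elementary inequalities
$$e^s/s\leqslant e^{s'}/s',\qquad e^s/s^2\leqslant2e^{s'}/s'^2.\tag{15}$$

**Proof of Corollary 4.3.** Every admissible logging policy has $p_s\geqslant\max\{p,e^{-s}/K\}$. Hence $\Phi\leqslant\sup_{s\geqslant\kappa}\max\{\phi_1(s),\phi_2(s)\}$, where
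$$\phi_1(s)=\frac\kappa{\sqrt{s\max\{s,\,np,\,ne^{-s}/K\}}},\qquad\phi_2(s)=\frac\kappa s\sqrt{\frac L{n\max\{p,\,L/n,\,e^{-s}\}}}.$$

Conversely, fix $s\geqslant\kappa$ and take atomless contexts. Give $K-1$ actions the propensity $a=\max\{p,e^{-s}/(K-1)\}\leqslant1/K$, and give the last action the remaining mass. Then
$$p_s=a\leqslant2\max\{p,e^{-s}/K\},\qquad\max\{p_s,e^{-s}\}=\max\{p,e^{-s}\}.$$
By Theorem 4.2, $\sup\varepsilon^*\asymp\sup_s\phi_1(s)+\sup_s\phi_2(s)$.

For $s\geqslant s_1$, we have $\phi_1(s)=\kappa/\sqrt{s\max\{s,np\}}$, which decreases. For $\kappa\leqslant s<s_1$, put $d=s_1-s$, so that $ne^{-s}/K=e^d\max\{np,1\}$. Since $se^d\geqslant s_1$ and $\max\{s^2,e^d\}\geqslant\max\{s^2,d^2\}\geqslant s_1^2/4$, we get $\phi_1(s)\leqslant2\phi_1(s_1)$.

Likewise, $\phi_2$ decreases for $s\geqslant s_2$, and (15) gives $\phi_2(s)\leqslant\sqrt2\,\phi_2(s_2)$ for $\kappa\leqslant s<s_2$. Finally, $\phi_1(s_1)+\phi_2(s_2)$ is the right side of (3). $\square$

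**Proof of Corollary 4.4.** For bounded $v$, we have $\sqrt n\,\Gamma(v/n)\leqslant\sqrt{\mathbb E_xv}$, with equality for large $n$. Since $1/p_s\leqslant Ke^s$, it follows that
$$\lim_{n\to\infty}\sqrt n\,\Phi=\sup_{s\geqslant\kappa}\frac\kappa s\max\left\{\sqrt{s\,\mathbb E_x\frac{\mathbb I\{p_s\leqslant1/2\}}{p_s}},\ \sqrt{L\,\mathbb E_x\frac1{\max\{p_s,e^{-s}\}}}\right\}.$$
Removing the indicator changes the first expectation by at most $2$. The limit is therefore finite exactly when $\mathbb E_x[1/p_s]=O(s)$.

Every action of propensity at least $e^{-s}$ has propensity at least $p_s(x)$. Also, $p_s(x)$ is itself a propensity and is at least $e^{-s}/K$. Hence
$$I(e^{-s})/K\leqslant\mathbb E_x[1/p_s]\leqslant I(e^{-s}/K),$$
and Theorem 4.2 gives the claim. $\square$

**Proof of Theorem 4.5.** For a layer, let $w=\pi_{A,s}/\max\{\pi_0,p\}$. By (11) and (15),
$$\sum_kw\leqslant\frac\kappa s\min\Big\{\frac1p,Ke^s\Big\}\leqslant\frac\kappa{\ell_1p},\qquad w\leqslant\frac\kappa s\min\Big\{\frac1p,e^s\Big\}\leqslant\frac\kappa{\ell_2p},$$
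$$\mathbb Ew^2\leqslant\frac{\kappa^2}{s^2}\min\Big\{\frac1p,e^s\Big\}\leqslant\frac{2\kappa^2}{\ell_2^2p}.$$

Let $u_h=y\,\mathbb I\{h(x)=k\}/\max\{\pi_0,p\}$. Lemma B.1 and the triangle inequality give, for all $\mathbb Q\in\mathcal B_\kappa$,
$$\mathbb E_{h\sim\mathbb Q}\mathbb Eu_h^2\leqslant V:=\frac{5\kappa}{\ell_1p},\qquad|u_{\mathbb Q}|\leqslant\frac{5\kappa}{\ell_2p},\qquad\mathbb Eu_{\mathbb Q}^2\leqslant\frac{50\kappa^2}{\ell_2^2p}.$$

Apply Lemma B.2 with $\lambda=\min\{p,\sqrt{\kappa/(nV)}\}$. By symmetrization, the expected uniform deviation of the $u_{\mathbb Q}$ is at most $6\sqrt{\kappa V/n}+4\kappa/(np)$. Theorem A.2 with $a=L$ now gives the stated inequality.

If $np\geqslant\ell_1+L$, then $s_1=\ell_1$ and $s_2=\ell_2$, and both terms in $1/(np)$ are dominated by the square-root terms. The bound then has the order of (3). $\square$
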